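# Decomposition into Merely Positive Subdefinite Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many merely positive subdefinite matrices are needed to add up to a given symmetric matrix with nonpositive entries. The number of negative eigenvalues is a lower bound, and we show how far it is from the answer. For every even $n$, some such matrix of order $n$ has only two negative eigenvalues and needs more than $n/2-\sqrt n$ terms. We determine all the inertias for which the number of terms is bounded. Deciding whether two terms suffice is complete for the existential theory of the reals, and a splitting of an integer matrix into two terms can be forced to involve any prescribed positive algebraic number.

## 1. INTRODUCTION

Positive subdefinite matrices were introduced by Martos [15] to describe the quadratic forms that are quasiconvex on the nonnegative orthant. Those that are not positive semidefinite are called merely positive subdefinite. By [15] and the work of Cottle and Ferland [9], they are the symmetric matrices with nonpositive entries and exactly one negative eigenvalue. Their negatives are now known as Lorentzian matrices [5].

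Ferland [10] observed that this class is not closed under addition, and asked when the sum of two of its members stays in it. We take up the opposite question, which seems not to have been considered: *which matrices are obtained as such sums, and with how many terms?* Every nonzero symmetric matrix $D$ with nonpositive entries is such a sum. Let $\ell(D)$ be the least number of terms, and $\nu(D)$ the number of negative eigenvalues of $D$. Without the sign condition on the terms, the spectral theorem would split $D$ into $\nu(D)$ matrices with one negative eigenvalue each. One might therefore hope that $\ell(D)=\nu(D)$, or at least that the sums of two terms have a simple description. Both hopes fail as soon as $\nu(D)=2$.

The closest earlier work concerns the nonnegative rank. If $C$ is a nonnegative matrix, then

$$\ell\left(-\begin{bmatrix}0&C\\ C^T&0\end{bmatrix}\right)$$

is the nonnegative rank of $C$, since every term has the same block form with a block of rank one. This gives matrices of rank six with $\nu=3$ and unbounded $\ell$ [11], but for $\nu=2$ it always gives $\ell=2$ [8]. Nonnegative rank is complete for the existential theory of the reals [17], and optimal factorizations may need irrational numbers [7]. However, for each fixed $k$, nonnegative rank at most $k$ can be tested in polynomial time [2]. For $\ell$ we prove completeness for every fixed $k\ge2$.

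The bound $\ell\ge\nu$ is the inertia argument familiar from Graham and Pollak [13]. Hoffman [14] compared the spectrum of a graph with its edge partitions into complete multipartite subgraphs, which correspond to terms with entries $0$ and $-1$. Our lower bounds allow arbitrary real terms. The tree rank of Cartwright and Chan [6] is a tropical relative of $\ell$, and the factorizations through Lorentz cones in [3] are a nonsymmetric relative.

Notation is fixed in Sec. 2, and Sec. 3 collects conditions satisfied by the terms of a sum. In Sec. 4 we compare $\ell$ with the inertia. The main results there are a lower bound linear in the order for $\nu=2$, and the list of inertias for which $\ell$ is bounded. Sums of two terms are treated in Sec. 5.

## 2. PRELIMINARIES

All matrices are real. The unit vectors are denoted by $e_i$, and $e$ is the vector of ones. For a symmetric matrix $D$, let $\nu(D)$ and $\pi(D)$ count the negative and positive eigenvalues with multiplicity. We write $A\preceq B$ when $B-A$ is positive semidefinite. A vector or matrix is *semipositive* if it is nonnegative and nonzero, and *seminegative* if its negative is semipositive.

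A symmetric matrix $D$ is *positive subdefinite* if $Dx$ is semipositive or seminegative whenever $x^TDx<0$. It is *merely* positive subdefinite if, in addition, it is not positive semidefinite. A *decomposition* of $D$ is an equation

$$D=D_1+\cdots+D_k$$

in which every term is merely positive subdefinite. The *length* $\ell(D)$ is the least possible $k$, with $\ell(0)=0$.

Two facts about a matrix $X$ of full row rank will be used often. First, $X^TMX$ has the same $\nu$ and $\pi$ as the symmetric matrix $M$. Second, every symmetric matrix whose kernel contains $\ker X$ equals $X^TMX$ for a unique symmetric $M$.

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP; see [16].

**Theorem 2.1 [1].** *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_h$ and $\xi_i\xi_j=1$ has a solution with all unknowns in $[\frac12,2]$.*

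## 3. CRITERIA FOR THE TERMS OF A DECOMPOSITION

We begin with the characterization quoted in the introduction.

**Theorem 3.1 [15, Theorem 1; 9, Theorem 4.1].** *A symmetric matrix $D$ is merely positive subdefinite if and only if it is seminegative and $\nu(D)=1$.*

A seminegative matrix satisfies $e^TDe<0$. Hence a symmetric matrix with nonpositive entries and $\nu\le1$ is either zero or merely positive subdefinite. In particular, the length cannot increase on passing to a principal submatrix. It is unchanged under congruence by a positive diagonal matrix.

The next two lemmas are standard; compare the second with [10, Sec. 4.2].

**Lemma 3.2.** *Let $M$ be symmetric with $\nu(M)=1$, let $c^TMc<0$, and put $a=-Mc/\sqrt{-c^TMc}$. Then $M=P-aa^T$ with $P$ positive semidefinite. The set*

$$K=\{z: z^TMz\le0,\ z^TMc\le0\}$$

*is convex, and $z^TMz'\le0$ for all $z,z'\in K$.*

*Proof.* The matrix $P=M+aa^T$ annihilates $c$. On the complementary hyperplane $a^Tz=0$, its form agrees with that of $M$. It is nonnegative there, since otherwise $M$ would be negative definite on a plane. Thus $P\succeq0$ and $K=\{z:\|P^{1/2}z\|\le a^Tz\}$. The last assertion follows from the Cauchy–Schwarz inequality. ∎

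**Lemma 3.3.** *Let $D$ be merely positive subdefinite, and let rows $i\ne j$ be nonzero. If $d_{ij}=0$, then these rows are positive multiples of each other, and $d_{ii}=d_{jj}=0$.*

*Proof.* Lemma 3.2 with $c=e$ gives $d_{ij}=u_i^Tu_j-a_ia_j$ for some vectors $u_i$ with $\|u_i\|\le a_i$. Here $a_i>0$ whenever row $i$ is nonzero. Hence $d_{ij}=0$ forces $u_i/a_i$ and $u_j/a_j$ to be the same unit vector. ∎

All the main results rest on the following observation: the terms of a short decomposition inherit most of the kernel of their sum.

**Lemma 3.4.** *Let $D=D_1+\cdots+D_k$ be a decomposition, and put $N=\bigcap_i\ker D_i$. Then $k\ge\nu(D)$, and $N$ is a subspace of $\ker D$ of codimension at most $k-\nu(D)$.*

*Proof.* Write $D_i=P_i-a_ia_i^T$ with $P_i\succeq0$. Let $Y$ be a subspace of dimension $\nu(D)$ on which $D$ is negative definite. Let $N_0$ consist of the vectors of $Y\oplus\ker D$ orthogonal to all the $a_i$, so that

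$$\dim N_0\ge\nu(D)+\dim\ker D-k.$$

If $z\in N_0$ has component $y$ in $Y$, then

$$y^TDy=z^TDz=\sum_i z^TP_iz\ge0.$$

Hence $y=0$ and $P_iz=0$ for all $i$. Thus $N_0\subseteq N\subseteq\ker D$, and both assertions follow. ∎

## 4. PROPERTIES OF THE LENGTH

### 4.1. Small matrices

**Theorem 4.1.** *Let $D$ be a symmetric seminegative matrix of order $n$. Then $\nu(D)\le\ell(D)\le n$. Moreover, $\ell(D)=\nu(D)$ if $\nu(D)=1$, if $D$ has rank at most two, or if $n\le3$.*

*Proof.* The lower bound is in Lemma 3.4. A symmetric matrix supported on one row and the corresponding column has $\nu\le1$, because its form is a product of two linear forms. Removing the rows and columns of $D$ one at a time gives $\ell(D)\le n$.

Equality is now clear when $\nu(D)$ is $1$ or $n$, so we may assume $\nu(D)=2$. If $D$ has rank two, then $-D$ is the Gram matrix of vectors in the plane with nonnegative inner products. These can be rotated into the nonnegative quadrant, and the two coordinates give two terms of rank one.

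Let $n=3$. If some principal submatrix of order two has $\nu\le1$, use it as one term, and the remaining row and column as the other. Otherwise, after scaling and permuting,

$$-D=\begin{bmatrix}1&a&b\\a&1&c\\b&c&1\end{bmatrix},\qquad 0\le a,b\le c<1.$$

Put $v=(1,a,b)^T$. The matrix $D+vv^T$ has nonpositive entries, since $c\ge ab$. It is a Schur complement of $D$ bordered by zeros, so it has $\nu=1$. The two terms are $-vv^T$ and $D+vv^T$. ∎

Equality can fail in order four. Indeed, the matrix

$$D=-\begin{bmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{bmatrix}$$

has eigenvalues $-2,-\sqrt2,0,\sqrt2$. By Lemma 3.3, a term with nonzero $(1,1)$ entry vanishes in rows 3 and 4, and a term with nonzero $(4,4)$ entry vanishes in rows 1 and 2. A third term is needed for the $(2,3)$ entry.

### 4.2. Two negative eigenvalues

**Theorem 4.2.** *For every even $n$ there is a symmetric seminegative matrix $D$ of order $n$ with*

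$$\nu(D)=2\qquad\text{and}\qquad \ell(D)>\frac n2-\sqrt n.$$

*Proof.* Let $n=2m$. Take a positive definite matrix $U$ of order $m$ whose entries on and above the diagonal are algebraically independent over $\mathbb Q$. Put

$$D=\begin{bmatrix}U&-I\\-I&U^{-1}\end{bmatrix}-c\begin{bmatrix}ee^T&0\\0&ee^T\end{bmatrix}.$$

The first matrix is positive semidefinite, so $\nu(D)\le2$. For large $c$, the matrix $D$ is seminegative and is negative definite on the span of $(e,0)$ and $(0,e)$. Fix such a $c$; then $\nu(D)=2$.

Consider a decomposition with $k$ terms, and let $N$ be as in Lemma 3.4. The vectors $(\xi,U\xi)$ with $e^T\xi=e^TU\xi=0$ form a subspace of $\ker D$ of dimension at least $m-2$. Hence

$$\Xi=\{\xi:(\xi,U\xi)\in N\}$$

has dimension $\delta\ge m-k$. It suffices to show that $\delta<\sqrt n$.

Label the rows $1,\dots,m,1',\dots,m'$. In every term the $(i,j')$ entry is zero for $i\ne j$. Fix $i$, choose a term $L$ with $l_{ii'}\ne0$, and put $J=\{j\le m:l_{ij}\ne0\}$. There are two cases.

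(a) Suppose $|J|\le1$. Row $i$ of $L$ annihilates $N$. Hence there are a number $s_i$ and an index $\sigma(i)$ such that $(U\xi)_i=s_i\xi_{\sigma(i)}$ for all $\xi\in\Xi$.

(b) Suppose $|J|\ge2$, and take $j\in J$ with $j\ne i$. By Lemma 3.3, rows $j$ and $i'$ of $L$ are proportional, so row $i'$ is supported in $\{i,j'\}$. If $l_{i'j'}\ne0$, then rows $i$ and $j'$ are proportional as well, which forces $J=\{j\}$, a contradiction. Thus the only nonzero entry of row $i'$ is in column $i$. Consequently $\xi_i=0$ for all $\xi\in\Xi$.

Let $V$ be the principal submatrix of $U$ on the indices of type (a), and let $\mu\le m$ be its order. By (b), we may regard $\Xi$ as a subspace of $\mathbb R^\mu$. By (a), there is a matrix $S$, with at most one nonzero entry in each row, such that $V\xi=S\xi$ on $\Xi$.

After permuting coordinates, $\Xi$ is the column space of a matrix $B=\left[\begin{smallmatrix}I_\delta\\Y\end{smallmatrix}\right]$. Partition $V$ and $SB$ accordingly. The equation $VB=SB$ gives

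$$V_{21}=(SB)_2-V_{22}Y,\qquad V_{11}=(SB)_1-V_{21}^TY.$$

All entries of $V$ therefore lie in the field generated by the entries of $V_{22}$, $Y$ and $S$. Comparing transcendence degrees, we obtain

$$\frac{\mu(\mu+1)}2\le\frac{(\mu-\delta)(\mu-\delta+1)}2+\delta(\mu-\delta)+\mu.$$

This says that $\delta(\delta+1)\le2\mu\le n$, and hence $\delta<\sqrt n$. ∎

Notice that the diagonal blocks of this matrix are merely positive subdefinite. Removing the first $m$ rows and columns one at a time gives $\ell(D)\le n/2+1$, so the estimate is asymptotically exact for this family. We have not determined the largest length among all matrices of order $n$ with $\nu=2$.

### 4.3. Fixed inertia

The matrices of Theorem 4.2 have large rank. Theorem 4.1 settles rank two, and we now show that the length is unbounded in rank three. The proof adapts the transcendence argument of Fiorini, Rothvoß and Tiwary [11], and the passage from factorizations to lifts of convex sets [12]. The cones involved here have no prescribed dimension, and Lemma 3.4 supplies the missing bound.

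**Theorem 4.3.** *Let $p\in\{2,3\}$, and let $n\ge5$ be odd. There is a symmetric seminegative matrix $D$ of order $n$ and rank three with*

$$\nu(D)=p\qquad\text{and}\qquad\ell(D)>(2n-2)^{1/3}-1.$$

*Proof.* Let $n=2m+1$ and $\tau_j=j/(10m)$. Choose $2m$ algebraically independent numbers $s_j,g_j$, with $(s_j,g_j)$ close to $(-2\tau_j,\tau_j^2)$. The lines $\eta+s_j\xi+g_j=0$ are then close to $m$ tangents of the parabola $\eta=\xi^2$. If they are close enough, each carries an edge of the region

$$Q=\{(\xi,\eta):\eta+s_j\xi+g_j\ge0,\ j=1,\dots,m\}.$$

Let $(\xi_i,\eta_i)$, $i=0,\dots,m$, be the $m-1$ vertices of $Q$ together with its boundary points at $\xi=0$ and $\xi=1/5$. Each of the $m$ lines contains two of these points. All the numbers $\xi_i,\eta_i,s_j,g_j$ have absolute value less than $1/2$.

Put $\varepsilon=1$ if $p=3$, and $\varepsilon=-1$ if $p=2$. Let $\Phi$ be the $3\times n$ matrix with columns $(1,\eta_i,\xi_i)^T$ and $(g_j,1,\varepsilon s_j)^T$, and set

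$$B=-\operatorname{diag}(1,1,\varepsilon),\qquad D=\Phi^TB\Phi.$$

Two columns of the same kind give a negative entry of $D$. Columns of different kinds give the entry $-(\eta_i+s_j\xi_i+g_j)\le0$. Since $\Phi$ has rank three, $D$ is seminegative of rank three with $\nu(D)=p$.

Consider a decomposition with $k$ terms $D_h$. By Lemma 3.4, their common kernel $N$ lies in $\ker\Phi$ and has codimension $r\le k+1$ in $\mathbb R^n$. Choose an $r\times n$ matrix $X$ with kernel $N$ whose first three rows form $\Phi$. Then

$$D_h=X^TM_hX,\qquad\nu(M_h)=1,\qquad\sum_hM_h=B\oplus0.$$

Put $c=Xe$, so that $c^TM_hc<0$, and let

$$K=\{z\in\mathbb R^r:z^TM_hz\le0,\ z^TM_hc\le0\text{ for all }h\}.$$

This set contains every column of $X$. By Lemma 3.2 it is convex, and $z^T(B\oplus0)z'\le0$ for all $z,z'\in K$. It follows that

$$C=\{(\xi,\eta):(1,\eta,\xi,\zeta)\in K\text{ for some }\zeta\in\mathbb R^{r-3}\}$$

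is a convex subset of $Q$ containing all the points $(\xi_i,\eta_i)$.

Let $\Lambda$ be the set of pairs $(s,g)$ such that $\eta+s\xi+g$ is nonnegative on $C$ and vanishes at two distinct points of $C$. It contains every $(s_j,g_j)$. Each member of $\Lambda$ describes the lower boundary of $C$ over an open interval of values of $\xi$, and different members give disjoint intervals. Hence $\Lambda$ is countable.

Let $F$ be the field generated by the entries of $M_1,\dots,M_{k-1}$ and $c$. By quantifier elimination [4, Chapter 2], each coordinate projection of $\Lambda$ is described by sign conditions on finitely many polynomials over $F$. If it contained a number transcendental over $F$, it would contain an interval. Thus all $s_j$ and $g_j$ are algebraic over $F$, and

$$2m\le(k-1)\frac{r(r+1)}2+r\le\frac{k(k+1)^2}2.$$

Therefore $(k+1)^3>4m=2n-2$. ∎

**Corollary 4.4.** *Let $p\ge1$ and $q\ge0$. The length is bounded on the symmetric seminegative matrices of all orders with $\nu=p$ and $\pi=q$ if and only if $p=1$ or $(p,q)=(2,0)$. In these cases it equals $p$.*

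*Proof.* Sufficiency is contained in Theorem 4.1. Every other pair dominates $(2,1)$ or $(3,0)$, and for these two pairs the length is unbounded by Theorem 4.3. The seminegative matrices

$$\begin{bmatrix}D&0\\0&-1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}D&De\\e^TD&0\end{bmatrix}$$

have one more negative eigenvalue and one more positive eigenvalue than $D$, respectively, the other count being unchanged. Both contain $D$ as a principal submatrix, so neither has smaller length. ∎

Neither the zero entries nor the transcendental entries are essential in Theorems 4.2 and 4.3. The set of matrices with $\ell\le k$ is closed, because the entries of the terms are bounded by those of the sum and the condition $\nu\le1$ is closed. We may therefore replace the parameters by nearby rationals, and then replace $D$ by $(I+tee^T)D(I+tee^T)$ with a small rational $t>0$. The resulting matrix has negative rational entries and the same inertia, and its length is no smaller.

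## 5. SUMS OF TWO MERELY POSITIVE SUBDEFINITE MATRICES

A single term is recognized in polynomial time by Theorem 3.1. We now show that recognizing a sum of two terms is as hard as solving arbitrary real polynomial systems. The proof passes through the problem of fitting a quadratic cone to given vectors.

Let $S$ be a finite set of nonzero integer vectors in $\mathbb R^p$, $p\ge2$, containing the unit vectors. Call a symmetric matrix $H$ *admissible* for $S$ if

$$\nu(H)=1,\qquad s^THs=0,\qquad s^THs'\le0\qquad(s,s'\in S).$$

**Theorem 5.1.** *From $S$ one can construct in polynomial time a symmetric integer matrix $D$, indexed by a set $T\supseteq S$ of vectors, with zero diagonal, negative off-diagonal entries and $\nu(D)=2$, such that*

(i) *if some matrix is admissible for $S$, then $\ell(D)=2$;*

(ii) *in every decomposition of $D$ with two terms, one term is $[a^THb]_{a,b\in T}$ with $H$ admissible for $S$.*

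*Proof.* Let $T=\{js:s\in S,\ j=0,1,2,3,4\}$. Let $\kappa$ be the least integer exceeding the absolute values of all coordinates of all differences of points of $T$. Put

$$w=(1,\dots,1,\kappa)^T,\qquad W=w^Tw,\qquad\rho=2p^2W^2,\qquad G=\rho WI-(\rho+1)ww^T.$$

The matrix $G$ is nonsingular with $\nu(G)=1$. Write $q(z)=z^TGz$, and define

$$D=[-q(a-b)]_{a,b\in T}.$$

A nonzero difference $z=a-b$ is not parallel to $w$, by the choice of $\kappa$. Hence $W\|z\|^2-(w^Tz)^2$ is a positive integer. Also $\|z\|^2\le pW$. Therefore

$$q(z)\ge\rho-(w^Tz)^2\ge\rho-pW^2>0,$$

and the off-diagonal entries of $D$ are negative.

We use the classical lifting of points to a paraboloid. Let $X$ have the columns $(1,q(a),a)$, $a\in T$, and let $R=-\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then

$$D=X^T(R\oplus2G)X.$$

The rows of $X$ are independent. Indeed, a relation $\alpha+\beta q(a)+\gamma^Ta=0$, evaluated at the points $js$, gives $\alpha=\beta=0$ and $\gamma^Ts=0$ for all $s\in S$. Thus $\nu(D)=2$ and $\ker D=\ker X$.

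(i) Let $H$ be admissible. Since $S$ contains the unit vectors, $H$ is seminegative with zero diagonal. Scale it so that its least entry is $-1$. Then $\|H\|\le p$ and $w^THw\le-2$. For $z=\tau w+y$ with $y\perp w$,

$$z^THz\le-2\tau^2+2p\sqrt W\,|\tau|\,\|y\|+p\|y\|^2\le-\tau^2+(p^2W+p)\|y\|^2,$$

whereas $q(z)=-W^2\tau^2+\rho W\|y\|^2$. Hence the admissible matrix $H'=W^2H$ satisfies $H'\preceq G$. Set

$$D_1=X^T(0\oplus2H')X,\qquad D_2=X^T\bigl(R\oplus2(G-H')\bigr)X.$$

Their sum is $D$, and each has $\nu=1$. Since $a^TH'a=0$ on $T$, their entries are

$$2a^TH'b\le0\qquad\text{and}\qquad-(a-b)^T(G-H')(a-b)\le0.$$

So $\ell(D)=2$.

(ii) Let $D=D_1+D_2$ be a decomposition. By Lemma 3.4, both terms annihilate $\ker X$. Hence $D_i=X^TM_iX$, with $\nu(M_i)=1$ and $M_1+M_2=R\oplus2G$. Write

$$M_1=\begin{bmatrix}\alpha&-\lambda&u^T\\-\lambda&\beta&v^T\\u&v&H\end{bmatrix}.$$

Both terms have zero diagonal. For $s\in S$ and $j=0,\dots,4$, the diagonal entry of $D_1$ at $js$ gives

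$$\alpha+2j\,u^Ts+j^2\bigl(s^THs-2\lambda q(s)\bigr)+2j^3q(s)\,v^Ts+j^4\beta q(s)^2=0.$$

A quartic with five roots vanishes identically. Since $q(s)>0$ and $S$ spans $\mathbb R^p$, we get $\alpha=\beta=0$ and $u=v=0$. Thus

$$M_1=\lambda R\oplus H,\qquad M_2=(1-\lambda)R\oplus(2G-H).$$

Every nonzero multiple of $R$ has a negative eigenvalue. If $\lambda\notin\{0,1\}$, then $H$ and $2G-H$ are both positive semidefinite, contradicting $\nu(G)=1$. After exchanging the terms if necessary, $\lambda=0$. Then $D_1=[a^THb]$ and $\nu(H)=1$, and the signs of the entries of $D_1$ show that $H$ is admissible. ∎

Next consider a system of equations in $x\in\mathbb R^t$,

$$(a_r^Tx)(b_r^Tx)=(\bar a_r^Tx)(\bar b_r^Tx),\qquad r=1,\dots,m,\tag{1}$$

where $a_r,b_r,\bar a_r,\bar b_r$ are semipositive integer vectors.

**Theorem 5.2.** *From* (1) *one can construct in polynomial time a set $S$ as above such that*

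(i) *if* (1) *has a semipositive solution, then some matrix is admissible for $S$;*

(ii) *every matrix admissible for $S$ has a submatrix $-xx^T$, where $x$ is a semipositive solution of* (1).

*Proof.* Adjoin to (1) the trivial equations $x_ix_j=x_jx_i$, with $a_r=\bar b_r=e_i$ and $b_r=\bar a_r=e_j$, and let $m$ count these as well. In $\mathbb R^t\times\mathbb R^t\times\mathbb R^m$ put

$$u(a)=(a,0,0),\qquad v(b)=(0,b,0),$$

$$y_r=u(a_r)+v(b_r),\qquad\bar y_r=u(\bar a_r)+v(\bar b_r),\qquad h_r=(0,0,e_r)-y_r.$$

The vectors $u(e_i),v(e_i),h_r$ form a basis. Let $S$ consist of all the vectors

$$u(e_i),\quad v(e_i),\quad u(e_i+e_j),\quad v(e_i+e_j),\quad y_r\pm h_r,\quad\bar y_r\pm h_r.$$

These are nonzero integer vectors, and they include the unit vectors.

(i) Given a semipositive solution $x$, define a linear map into $\mathbb R^3$ by

$$u(a)\mapsto(a^Tx,0,0),\qquad v(b)\mapsto(0,b^Tx,0),\qquad h_r\mapsto\Bigl(0,0,\sqrt{2(a_r^Tx)(b_r^Tx)}\Bigr).$$

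By (1), it sends $S$ into the cone $\xi_1,\xi_2\ge0$, $\xi_3^2=2\xi_1\xi_2$. For $\xi,\eta$ in this cone,

$$\xi_3\eta_3-\xi_1\eta_2-\xi_2\eta_1\le0$$

by the arithmetic-geometric mean inequality, with equality when $\xi=\eta$. Let $H$ be the matrix of the pullback of this bilinear form. Then $\nu(H)\le1$, and the quadratic form of $H$ is negative at $u(e)+v(e)$. Hence $H$ is admissible.

(ii) Let $H$ be admissible, and write $\langle z,z'\rangle=z^THz'$. The first four kinds of vectors in $S$ show that the leading principal submatrix of $H$ of order $2t$ is

$$-\begin{bmatrix}0&C\\C^T&0\end{bmatrix}$$

with $C$ nonnegative. This submatrix has $\operatorname{rank}C$ negative eigenvalues, so $\operatorname{rank}C\le1$.

Add the two equations $\langle y_r\pm h_r,y_r\pm h_r\rangle=0$, and do the same for $\bar y_r$. The result is

$$2a_r^TCb_r=\langle h_r,h_r\rangle=2\bar a_r^TC\bar b_r.\tag{2}$$

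For the adjoined equations, (2) says that $C$ is symmetric.

Suppose $C=0$. For $s=u(e_i)$ or $s=v(e_i)$, the inequalities $\langle s,y_r\pm h_r\rangle\le0$ give $\langle s,h_r\rangle=0$. The inequalities $\langle y_r+h_r,y_{r'}\pm h_{r'}\rangle\le0$ then give $\langle h_r,h_{r'}\rangle=0$. Thus $H=0$, which is impossible.

Hence $C=xx^T$ with $x$ semipositive, and (2) shows that $x$ solves (1). ∎

Notice that linear equations can be included in (1). If $a$ and $b$ are semipositive integer vectors and $x$ is semipositive, then $a^Tx=b^Tx$ is equivalent to $(a^Tx)(e^Tx)=(b^Tx)(e^Tx)$.

**Theorem 5.3.** *For each fixed $k\ge2$, it is $\exists\mathbb R$-complete, and hence NP-hard, to decide whether a symmetric seminegative integer matrix $D$ with $\nu(D)=k$ is a sum of $k$ merely positive subdefinite matrices. For $k=2$ this remains true when $D$ has zero diagonal and negative off-diagonal entries.*

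*Proof.* We have $\ell(D)\le k$ exactly when

$$D=\sum_{i=1}^k(B_i^TB_i-a_ia_i^T)$$

for some square matrices $B_i$ and vectors $a_i$ such that every summand has nonpositive entries. Since $\ell(D)\ge\nu(D)=k$, the problem lies in $\exists\mathbb R$.

Take a system as in Theorem 2.1. Introduce nonnegative unknowns $x_0$ and $x_i,y_i,z_i$, subject to

$$x_i+y_i=2x_0,\qquad2x_i=x_0+z_i.$$

Replace the three kinds of equations by

$$x_i=x_0,\qquad x_i+x_j=x_h,\qquad x_ix_j=x_0^2.$$

If $x_0=0$, then all the unknowns vanish. If $x_0>0$, the numbers $\xi_i=x_i/x_0$ lie in $[\frac12,2]$ and solve the original system. Conversely, every such solution arises in this way. We thus obtain a system (1) that has a semipositive solution exactly when the original system is solvable. Theorems 5.2 and 5.1 now prove hardness for $k=2$, with the stated restrictions on $D$.

For larger $k$ it suffices to note that

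$$\ell(D\oplus[-1])=\ell(D)+1.$$

The upper bound is clear. For the lower bound, Lemma 3.3 shows that a term with nonzero last diagonal entry has no other nonzero row. The remaining terms therefore supply a decomposition of $D$. ∎

The same construction shows that the terms cannot in general be found over the rationals, or over any fixed real number field.

**Corollary 5.4.** *For every real algebraic number $\alpha>0$ there is a symmetric seminegative integer matrix $D$ with $\ell(D)=2$ such that, in every decomposition of $D$ with two terms, $\alpha$ is the quotient of two entries of one of the terms.*

*Proof.* Choose an integer polynomial $\sum_{j=0}^m\varphi_j\xi^j$ with $\varphi_m\ne0$, and positive rationals $\alpha_-<\alpha_+$, such that $\alpha$ is the only root in $[\alpha_-,\alpha_+]$. In nonnegative unknowns $x_0,\dots,x_m,y,z$, impose

$$x_j^2=x_{j-1}x_{j+1}\quad(0<j<m),\qquad\sum_j\varphi_jx_j=0,$$

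$$x_1=\alpha_-x_0+y,\qquad x_1+z=\alpha_+x_0.$$

The $\varphi_j$ take both signs, because the polynomial has a positive root. After clearing denominators and moving negative terms across, we may therefore write these equations in the form (1).

If $x_0=0$, all the unknowns vanish. If $x_0>0$, the $x_j$ form a geometric progression whose ratio is a root in $[\alpha_-,\alpha_+]$. Hence semipositive solutions exist, and all of them satisfy $x_1/x_0=\alpha$.

Let $D$ be given by Theorems 5.2 and 5.1; then $\ell(D)=2$. In any decomposition with two terms, one term contains an admissible matrix as the principal submatrix indexed by the unit vectors. That term has the entries $-x_1x_0$ and $-x_0^2$ for some semipositive solution, and their quotient is $\alpha$. ∎
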